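# The Price of Censoring in Joint Pricing and Inventory Control with General Demand

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, the minimax regret of joint pricing and inventory control with lost sales when demand is only known to decrease stochastically in price. Demand need not be additive, multiplicative, continuous or bounded. Suppose there are $K$ prices and $T$ periods, and the largest fraction $u$ of demand outcomes averages at most $M(u)$. With censored demand the minimax regret is

$$\sup_{0<u\le1}M(u)\min\{Tu,\ (KT^2u)^{1/3},\ (T^3u^2)^{1/4}\},$$

and one algorithm attains it for every $M$ without being told $M$. A second formula gives the regret when lost sales are observed. For a Lipschitz profit curve and finite variance, the two rates are $T^{3/4}$ and $T^{2/3}$. The $\sqrt T$ rate known for additive demand fails under arbitrarily small smooth departures from additivity. When demand does not vanish at any price, the censored formula also holds for every fixed lead time, against the optimal dynamic policy.

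*Key words:* joint pricing and inventory control, lost sales, censored demand, heavy tails, minimax regret

## 1. Introduction

A retailer that sells out does not see how many customers it turned away. At a fixed price this matters little, because the best stock level is a quantile of demand. Once price is a decision, the unseen customers affect the choice. A discount may look profitable in the sales record while causing shortages that make it the worse price.

### 1.1. Model Overview, Example and Research Issues

We study the periodic-review system of Chen, Chao and Shi (2015), hereafter CCS. The firm chooses a price and an order-up-to level in each period, carries leftovers forward, and pays an unobserved penalty for lost sales. CCS assume additive demand, $D(p)=\lambda(p)+\epsilon$. Their work raises three questions.

1. *Is overstocking necessary for learning?* Their algorithm raises inventory after stockouts to uncover lost demand.
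2. *What does censoring cost?* They prove total regret $\tilde O(T^{4/5})$ with censoring and state $\tilde O(T^{3/4})$ without it. Both are only upper bounds.
3. *What happens when demand is unbounded?* Their extension needs light tails and storage of order $\log T$.

Chen, Wang and Zhou (2024) later found the optimal rates for additive demand: $\sqrt T$ for concave profit and $T^{3/5}$ for smooth profit. These are the usual uncensored bandit rates. Additivity makes this possible, because a price change translates the whole distribution, so the visible part reveals how the hidden part moves. The next example shows what happens otherwise.

**Example 1.** Let the unit holding and penalty costs be 1. At price 2, demand is 10 with probability $0.9$ and 20 otherwise. At price 1, it is 22 with probability $0.9$ and $22+Z$ otherwise. The best stock levels are 10 and 22, with profits $19$ and $22-0.1Z$. Thus price 1 is optimal if $Z=20$, and price 2 is optimal if $Z=40$. Sales cannot distinguish these cases unless the firm stocks more than 42 units at price 1, which loses at least 14 per period.

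### 1.2. Main Results and Contributions

We answer the three questions with no functional form for demand. Theorems 1 and 2 give the minimax regret with and without censoring, for every price menu and every tail envelope. Theorem 3 treats an interval of prices and yields Table 1.

**Table 1.** Exponent of $T$ in the minimax regret when demand has a bounded $q$-th moment, $1<q\le\infty$.

| Profit curve | Censored demand | Observed demand |
|---|---|---|
| Lipschitz | $\max\{\frac34,\frac{q+1}{2q}\}$ | $\max\{\frac23,\frac1q\}$ |
| Smooth | $\max\{\frac57,\frac{2q-1}{3q-2},\frac{q+1}{2q}\}$ | $\max\{\frac35,\frac{2q-1}{4q-3},\frac1q\}$ |
| Concave | $\max\{\frac23,\frac{q+1}{2q}\}$ | $\max\{\frac12,\frac1q\}$ |

Censoring strictly raises the exponent in every row and for every $q$. Theorem 4 shows that the difficulty is present next to every regular additive instance. Theorem 5 allows lead times. Three ideas drive the analysis.

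**(a) Learning demand in layers.** We split the demand axis into dyadic layers. High layers are expensive to observe but carry little probability. By monotonicity they can change appreciably at only a few prices, so each layer gets its own adaptive price grid.

**(b) Tuning by stockout frequency.** The cost of observing a layer and the cost of misjudging it both scale with its height. The right amount of exploration therefore depends only on how often demand reaches the layer, which sales reveal. One stopping rule serves all tails: *stop raising inventory when the stockout frequency falls below $T^{-1/2}$.*

**(c) Hiding the best price in the tail.** We construct instances in which sales carry no information about the best price unless the firm overstocks substantially.

### 1.3. Literature Review

**Inventory control with censored demand.** At a fixed price, mean demand is a constant that cancels from profit comparisons. Low regret is then possible without estimating it; see Huh and Rusmevichientong (2009), Lugosi et al. (2017) and, for base-stock policies with lead times, Agrawal and Jia (2022). Besbes and Muharremoglu (2013) showed that discrete demand calls for active exploration, at a logarithmic cost.

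**Joint pricing and inventory control.** The closest papers are CCS and Chen, Wang and Zhou (2024). Chen, Chao and Ahn (2019) and Katehakis et al. (2020) work with observed demand. Han et al. (2026a,b) study contextual models with noise shared across prices. Zhang et al. (2026) allow nonparametric censored demand with adversarial inventory, but their objective is sales revenue, which is observed. We know of no earlier minimax result for general price-dependent demand with an unobserved penalty, even for bounded demand.

**Online learning.** Costly information leads to $T^{2/3}$ regret in partial monitoring (Cesa-Bianchi et al. 2006) and to $T^{3/4}$ in bilateral trade (Cesa-Bianchi et al. 2023). Our lower bounds use that mechanism and the averaging argument of Auer et al. (2002). Bubeck et al. (2013) studied heavy-tailed bandits, where adapting to an unknown moment bound is in general not free (Genalti et al. 2024). Raising inventory geometrically after stockouts is an idea of CCS, and bisection of monotone functions is classical.

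### 1.4. Organization and General Notation

Section 2 gives the model, §3 the algorithm, §4 the main results and §5 extensions. Technical proofs are in the Appendix.

We write $x^+=\max\{x,0\}$ and $\ell=\lceil100\log(KT)\rceil$, where $K,T\ge2$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of logarithms. Unless stated otherwise, positive constants $c,C$ depend only on the unit costs and the price range, and may change from line to line.

## 2. Joint Pricing and Inventory Control with General Censored Demand

### 2.1. Problem Definition

**Demand process.** Prices lie in $\mathcal P\subset[p^l,p^h]$, where $0<p^l<p^h$. Except in Theorems 3 and 4, $\mathcal P$ is a menu of $K$ prices, the lowest being $\underline p$. An *instance* specifies a nonnegative demand $D(p)$ at each price, with survival function $S_p(x)=\mathbb P(D(p)>x)$.

**System dynamics.** The initial inventory is $x_1=0$. In period $t$:

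(a) The firm chooses $p_t\in\mathcal P$ and $y_t\ge x_t$, using past observations and possibly randomization.

(b) Demand $D_t$ is drawn afresh from the law of $D(p_t)$.

(c) The firm sees $\min\{D_t,y_t\}$ in the *censored* model and $D_t$ in the *observed* model. The next inventory is $x_{t+1}=(y_t-D_t)^+$.

(d) The profit is $p_t\min\{D_t,y_t\}-b(D_t-y_t)^+-h(y_t-D_t)^+$, where $b,h>0$.

The expected one-period profit is

$$Q(p,y)=(p+h)\int_0^yS_p(x)\,dx-b\int_y^\infty S_p(x)\,dx-hy.\tag{1}$$

It is concave in $y$, with right derivative $(p+b+h)S_p(y)-h$. Put $\kappa=h/(p^h+b+h)$.

### 2.2. Clairvoyant Optimal Policy and Main Assumptions

Let $G(p)=\max_{y\ge0}Q(p,y)$ be the *profit curve*, and let $Q^*=\max_pG(p)$. A firm that knows the instance can repeat a maximizing pair in every period, and this is optimal. The total regret of a policy $\pi$ is therefore

$$R(\pi,T)=\mathbb E\sum_{t=1}^T\big(Q^*-Q(p_t,y_t)\big).$$

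We measure tails by conditional value-at-risk (Rockafellar and Uryasev 2002):

$$M_D(u)=\sup\{\mathbb E[DW]/u:\ 0\le W\le1,\ \mathbb EW=u\},\qquad 0<u\le1 .$$

An *envelope* is a function $M:(0,1]\to(0,\infty)$ such that $M(u)$ is nonincreasing and $uM(u)$ is nondecreasing. If $0<\mathbb ED<\infty$, then $M_D$ is itself an envelope.

**Assumption 1.** (i) $S_p(x)$ is nonincreasing in $p$ for each $x$. (ii) $M_{D(p)}\le M$ for each $p$.

Let $\mathcal D(M)$ be the set of instances satisfying Assumption 1. Bounded demand corresponds to constant $M$, and light tails to multiples of $\log(e/u)$. If $\|D(p)\|_q\le1$, Hölder's inequality allows $M(u)=u^{-1/q}$. We assume $T^{-1}\le M(1)\le T$, which only restricts the unit of measurement.

The definition of $M_D$ gives, for $D=D(p)$ and $z\ge0$,

$$\begin{gathered}\mathbb P(D\ge z)\ge u\ \Rightarrow\ z\le M(u),\qquad \mathbb P(D>M(u))\le u,\\ \mathbb P(D>z)\le u\ \Rightarrow\ \mathbb E(D-z)^+\le uM(u).\end{gathered}\tag{2}$$

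Since $\mathbb ED(p)\le M(1)$, we also have

$$0\le Q^*-Q(p,y)\le p^hM(1)-Q(p,y)\le C\,(M(1)+y).\tag{3}$$

Finally, define

$$\Phi(u)=\min\{Tu,\ (KT^2u)^{1/3},\ (T^3u^2)^{1/4}\},\qquad \mathcal R^{c}=\sup_{0<u\le1}M(u)\Phi(u),$$

$$\Psi(u)=\min\{Tu,\ (KTu)^{1/2},\ (Tu)^{2/3}\},\qquad \mathcal R^{o}=\sup_{0<u\le1}M(u)\Psi(u).$$

## 3. Nonparametric Data-Driven Algorithm

### 3.1. The Stockout Ladder Algorithm (SL)

The following subroutine estimates every $S_p$ on one layer $[z,z')$.

**Survey$(z,z',u,\delta)$.** To *probe* a price $p$, charge it for $\lceil\ell u/\delta^2\rceil$ periods. For $x\in[z,z')$, let $\hat S_p(x)$ be the fraction of these periods in which demand exceeds $x$. Let $\hat g(p)$ be the average of $\hat S_p$ over the layer.

(i) Probe the lowest and highest prices.

(ii) While two consecutive probed prices $p<p'$ have unprobed prices between them and $\hat g(p)-\hat g(p')>4\delta$, probe a median of those unprobed prices.

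(iii) On this layer, give each unprobed price the estimate of the nearest probed price below it.

Sales determine these estimates whenever the stock is at least $z'$. The algorithm SL is as follows.

**Step 0: Preparation.** Define $z_k=2^kT^{-2}$. Set $k=0$ and $\hat S_p\equiv0$ for all $p$.

**Step 1: Testing the current level.** Charge $\underline p$ and order up to $z_k$ for $\lceil\ell\sqrt T\rceil$ periods. Let $\hat v_k$ be the fraction in which sales reach $z_k$. If $\hat v_k<T^{-1/2}$ or $z_k>T^2$, set $\bar k=k$ and go to Step 3.

**Step 2: Learning the next layer.** Set $u_k=\min\{1,2\hat v_k\}$ and $\delta_k=\Phi(u_k)/T$. Run Survey$(z_k,z_{k+1},u_k,\delta_k)$ while ordering up to $z_{k+1}$. Increase $k$ by one and return to Step 1.

**Step 3: Clearing the stock.** Charge $\underline p$ and order nothing until inventory is at most $z_0$.

**Step 4: Maximizing the estimated profit.** Let $(\hat p,\hat y)$ maximize the function $\hat Q$ obtained by putting $\hat S_p$ in (1). In all remaining periods, charge $\hat p$ and order up to $\max\{\hat y,x_t\}$.

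### 3.2. Algorithmic Overview of SL

The algorithm does not use $M$. Its inventory targets only rise during exploration, so leftovers never prevent it from meeting them. It doubles the stock only after seeing that demand reaches the current level often enough. The same evidence guarantees that Step 3 ends quickly, so no lower bound on demand is needed.

## 4. Main Results and Performance Analysis

**Theorem 1. (Censored Demand)** *For every menu of $K$ prices and every envelope $M$:*

*(a) $R(\mathrm{SL},T)\le C\ell^3\,\mathcal R^c$ on every instance in $\mathcal D(M)$.*

*(b) Every policy, even one that knows $M$, has regret at least $c\,\mathcal R^c$ on some instance in $\mathcal D(M)$.*

**Theorem 2. (Observed Demand)** *In the observed model, for every menu and every envelope,*

$$c\,\mathcal R^o\le\inf_\pi\sup_{\mathcal D(M)}R(\pi,T)\le C\ell^5\,\mathcal R^o .$$

For example, with two prices and a bounded second moment, censoring raises the regret from $\tilde\Theta(\sqrt T)$ to $\tilde\Theta(T^{3/4})$.

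**Theorem 3. (An Interval of Prices)** *Let $\mathcal P=[p^l,p^h]$ and $1<q\le\infty$. Consider instances satisfying Assumption 1(i) and $\|D(p)\|_q\le1$. Call the profit curve Lipschitz if $G$ is 1-Lipschitz, smooth if $|G'|,|G''|\le1$, and concave if $G$ is concave and 1-Lipschitz. In each case the minimax regret is $\tilde\Theta(T^\alpha)$, with $\alpha$ given in Table 1.*

Call an instance on $[p^l,p^h]$ *regular additive* if $D(p)=\lambda(p)+\epsilon$ and the following hold:

- $\lambda$ is $C^2$ and $\lambda'<0$;
- $\epsilon$ has a continuous positive density on its support $[\underline\epsilon,\bar\epsilon]$;
- $G$ has a bounded second derivative and an interior maximizer.

**Theorem 4. (Fragility of the Additive Rate)** *Fix a regular additive instance and $\eta>0$. There is $c>0$, depending also on the instance and $\eta$, with the following property. If a policy for censored demand has regret at most $B$ on this instance, where $B\ge1$, then it has regret at least $cT/\sqrt B$ on a second instance. The second instance satisfies Assumption 1(i) and has the same supports. The changes in $(p,x)\mapsto S_p(x)$ and in $G$ have $C^2$ norm at most $\eta$.*

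Thus every such neighborhood has minimax regret $\Omega(T^{2/3})$, even when $G$ is strongly concave. A policy with regret $\tilde O(\sqrt T)$ on the additive instance suffers $\tilde\Omega(T^{3/4})$ arbitrarily close to it.

### 4.1. Key Ideas in Proving the Upper Bound

**Lemma 1.** *Suppose $1/T\le\delta\le u\le1$ and $S_p(z)\le u$ for all $p$. With probability at least $1-4(KT)^{-9}$, Survey$(z,z',u,\delta)$ makes at most $\ell\min\{K,u/\delta\}$ probes, each of at most $2\ell u/\delta^2$ periods, and*

$$\int_z^{z'}|\hat S_p-S_p|\le7\delta\,(z'-z)\qquad\text{for every }p.$$

In the analysis we let Steps 1–3 finish even if they pass period $T$. By (3), this can only add regret.

**Proposition 1.** *There is an event $\mathcal E$, determined by Steps 1–2, with $\mathbb P(\mathcal E^c)\le C\ell(KT)^{-9}$, on which:*

*(i) the sum of $M(1)+y_t$ over Steps 1–2 is at most $C\ell^3\mathcal R^c$;*

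*(ii) the conditional expectation of that sum over Step 3 is at most $C\mathcal R^c$;*

*(iii) $\max_p\|\hat S_p-S_p\|_1\le\varepsilon$, where $\varepsilon=C\ell\,\mathcal R^c/T$.*

*Proof.* Let $v_k=\mathbb P(D(\underline p)\ge z_k)$. By the multiplicative Chernoff bounds, each test satisfies

$$\hat v_k<\max\{2v_k,T^{-1/2}\},\qquad v_k\le2\max\{\hat v_k,T^{-1/2}\}\tag{4}$$

with probability at least $1-2e^{-\ell/6}$. For $k<\bar k$, (4) and (2) imply

$$v_k\le u_k\le4v_k,\qquad v_k\ge\tfrac12T^{-1/2},\qquad z_k\le M(u_k/4)\le4M(u_k).\tag{5}$$

Also $u_k\ge T^{-1/2}$, so $\Phi(u_k)\ge\Phi(T^{-1/2})=\sqrt T$. Lemma 1 therefore applies to the survey that follows the test. Let $\mathcal E$ be the event that all tests satisfy (4) and all surveys satisfy Lemma 1. There are at most $4\log_2T+2\le\ell$ of each, which gives the probability bound.

(i) Since $u_k\ge T^{-1/2}$, the tolerance $\delta_k$ equals either $(Ku_k/T)^{1/3}$ or $(u_k^2/T)^{1/4}$. In both cases,

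$$\min\{K,u_k/\delta_k\}\,u_k/\delta_k^2\le T\delta_k=\Phi(u_k).$$

Survey $k$ and the test after it thus take at most $C\ell^2\Phi(u_k)$ periods. In each of them, $M(1)+y_t\le9M(u_k)$ by (5). They contribute at most $C\ell^2\mathcal R^c$. The first test contributes at most $C\ell\sqrt T M(1)\le C\ell\mathcal R^c$. Summing over $k$ proves (i).

(ii) If $\bar k=0$, Step 3 is empty. Otherwise, two demands of size at least $z_{\bar k-1}$ exhaust the stock. By (5), this takes at most $4\sqrt T\le4\Phi(u_{\bar k-1})$ periods in expectation. In each of them, $M(1)+y_t\le9M(u_{\bar k-1})$.

(iii) We have $v_{\bar k}\le2T^{-1/2}$. This follows from (4), or from Markov's inequality if $z_{\bar k}>T^2$. By (2) and the two monotonicity properties of $M$,

$$\int_{z_{\bar k}}^\infty S_p\le2T^{-1/2}M(T^{-1/2})\le2\mathcal R^c/T.$$

The error on layer $k$ is at most $7\delta_kz_k\le28\mathcal R^c/T$. The error on $[0,z_0)$ is at most $T^{-2}\le\mathcal R^c/T$. Adding these proves (iii). ∎

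**Proof of Theorem 1(a).** On $\mathcal E$, (1) and Proposition 1(iii) give $|\hat Q-Q|\le C\varepsilon$ everywhere. Each period of Step 4 then has regret at most $C\varepsilon+hz_0$. Steps 1–3 are covered by (3) and parts (i) and (ii). Inventory never exceeds $2T^2$, so $\mathcal E^c$ contributes at most $CT^3\mathbb P(\mathcal E^c)\le C\ell\mathcal R^c$. ∎

### 4.2. Key Ideas in Proving the Lower Bounds

Fix $u\le\kappa/2$, an integer $m\ge2$, and $0<\Delta\le1/(16m)$. Set $Y=c_1M(u)$ for a positive constant $c_1\le\min\{1/4,\ p^l/(8b)\}$.

Choose a nondecreasing map $s:\mathcal P\to[0,1]$. For a menu, we require $m\le K$ and let $s$ map onto the $m$ points $(j-\frac12)/m$. For an interval, $s$ is affine and onto. *Block $j$* consists of the prices mapped to the $j$-th of $m$ equal subintervals of $[0,1]$.

Let $\phi$ be a smooth unimodal function supported on $[0,1]$, with $0\le\phi\le1=\phi(\frac12)$ and $|\phi'|\le4$. Put $\phi_0=0$ and $\phi_j(s)=\phi(ms-j+1)$ for $1\le j\le m$. We use only these properties, for $j\ge1$:

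$$|\phi_j|\le1=\max_p\phi_j(s(p)),\quad \phi_j(s(p))\le0\text{ off block }j,\quad|\phi_j'|\le4m,\quad\sum_j\phi_j^2\le2.\tag{6}$$

Define

$$\theta_j(p)=\frac58-\frac{s(p)}4-\Delta\phi_j(s(p)),\qquad a(p)=\frac{p^lM(1)/4+buY(1+\theta_0(p))}{p}.$$

In instance $j\in\{0,\dots,m\}$, demand equals

$$a(p),\qquad a(p)+Y,\qquad a(p)+2Y$$

with probabilities $1-u$, $u(1-\theta_j(p))$ and $u\theta_j(p)$, respectively.

**Lemma 2.** *These instances belong to $\mathcal D(M)$. If $M(v)=v^{-1/q}$, they also satisfy $\|D(p)\|_q\le1$. The optimal stock at price $p$ is $a(p)$, and*

$$G_j(p)=p^lM(1)/4+buY\Delta\,\phi_j(s(p)),\qquad Q_j(p,y)\le G_j(p)-\tfrac h2(y-a(p))^+.$$

These profit curves are unimodal, so assuming unimodality, as CCS do, would not lower the minimax regret.

In the censored model, call period $t$ *revealing* if $y_t>a(p_t)+Y$. In the observed model, call every period revealing. Let $N$ be the number of revealing periods.

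**Lemma 3.** *If a policy has $\mathbb E_0N\le m/(96u\Delta^2)$, then its regret is at least $buY\Delta T/4$ on one of the instances $1,\dots,m$.*

**Proof of Theorem 1(b).** Take

$$\Delta=\frac{\Phi(u)}{32Tu},\qquad m=\min\Big\{K,\Big\lfloor\frac1{16\Delta}\Big\rfloor\Big\}.\tag{7}$$

Then $\Delta\le1/32$, so $m\ge2$. The last two terms in $\Phi$ give $Tu^2\Delta^3\le K$ and $Tu^2\Delta^3\le1/(32\Delta)$. Hence $m\ge Tu^2\Delta^3$.

By Lemma 2, each revealing period costs at least $hY/2$ on instance 0. If the hypothesis of Lemma 3 fails, the regret on instance 0 is therefore at least

$$\frac{hYm}{192u\Delta^2}\ge\frac{hYTu\Delta}{192}.$$

In either case, some instance has regret at least $cYTu\Delta\ge cM(u)\Phi(u)$.

This covers $u\le\kappa/2$. Since $M(u)$ and $\Phi(u)/u$ are nonincreasing, larger $u$ can increase $M(u)\Phi(u)$ by a factor of at most $2/\kappa$. ∎

**Proof of the lower bound in Theorem 2.** Use (7) with $\Psi$ in place of $\Phi$. Then $96Tu\Delta^2\le\min\{K,1/(32\Delta)\}\le m$. Since $N=T$, Lemma 3 gives regret at least $cM(u)\Psi(u)$. Values $u>\kappa/2$ are handled as above. ∎

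The remaining proofs are in Appendices A–D.

## 5. Discussions

**Positive lead times.** Suppose an order arrives $L\ge1$ periods after it is placed, and the system starts empty. The clairvoyant policy now depends on the whole pipeline, even at a fixed price (Zipkin 2008). We measure regret against the optimal dynamic pricing and ordering policy.

**Theorem 5. (Lead Times)** *Fix $L$ and $0<\rho\le p^l/(4p^h)$. Consider the instances in $\mathcal D(M)$ with $\mathbb E\min\{D(p),M(1)\}\ge\rho M(1)$ for all $p$. Their minimax regret under censoring lies between $c\mathcal R^c-CM(1)$ and $C\ell^3\mathcal R^c$, where $C$ also depends on $L$ and $\rho$. The upper bound is attained without knowing $M$ or $\rho$.*

Since $\mathcal R^c\ge\sqrt TM(1)$, the rate is unchanged. The proof is in Appendix E. The policy solves a dynamic program, and we make no efficiency claim for large $L$.

**Limited storage.** Suppose inventory cannot exceed $\bar y$. In §4.2, no period is revealing once $Y\ge\bar y$. Take $M(u)=\log(e/u)$, $u=\min\{\kappa/2,e^{-\bar y/c_1}\}$, $m=2$ and $\Delta=1/32$. Lemma 3 gives regret at least $cTe^{-C\bar y}$. For general light-tailed demand, the logarithmic storage assumed by CCS is thus necessary for any regret $O(T^\alpha)$ with $\alpha<1$.

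**Remaining gaps.** Our bounds differ by powers of $\log(KT)$. We also hold $b$ and $h$ fixed, so the transition to the case $b=0$, where profit is observed, is not determined here.

## APPENDIX

### A: Technical Proofs for Theorem 1

**Proof of Lemma 1.** Fix a probe and a point $x$ of the layer. Since $S_p(x)\le u$ and $\delta\le u$, Bernstein's inequality gives

$$\mathbb P\big(|\hat S_p(x)-S_p(x)|>\delta/2\big)\le2\exp\Big(-\frac{\ell u/4}{2u+\delta/3}\Big)\le2e^{-\ell/10}.$$

By Markov's inequality, such points fill more than a fraction $\delta/2$ of the layer with probability at most $4Te^{-\ell/10}$. Otherwise, the average of $|\hat S_p-S_p|$ over the layer is at most $\delta$. There are at most $K$ probes, each using fresh data. All of them are accurate in this sense with the stated probability, and we work on that event.

Let $g(p)\in[0,u]$ be the average of $S_p$ over the layer. It is nonincreasing in $p$. Every gap that is split has $g(p)-g(p')>2\delta$. Gaps at one depth of the bisection do not overlap, so at most $u/(2\delta)$ are split at each depth. The number of probes is therefore at most $2+\lceil\log_2K\rceil u/(2\delta)\le\ell u/\delta$.

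If an unprobed price $r$ lies between consecutive probed prices $p<p'$, then $g(p)-g(p')\le6\delta$. By Assumption 1(i), the average of $|S_p-S_r|$ over the layer equals $g(p)-g(r)\le6\delta$. Adding the error at $p$ gives $7\delta$. ∎

**Proof of Lemma 2.** By (6) and $4m\Delta\le1/4$, each $\theta_j$ is nonincreasing with values in $[\frac14,\frac34]$. The function $a$ is also nonincreasing, so Assumption 1(i) holds.

Since $uM(u)\le M(1)$, we have $a(p)\le M(1)/2$. Hence

$$D(p)\le\tfrac12M(1)+\tfrac12M(u)\,\xi,$$

where $\xi$ is an indicator with mean $u$. It follows that

$$M_{D(p)}(v)\le\tfrac12M(1)+\tfrac12M(u)\min\{1,u/v\}\le M(v).$$

When $M(v)=v^{-1/q}$, the triangle inequality gives $\|D(p)\|_q\le1$.

The slope of $Q_j(p,\cdot)$ is $p+b$ below $a(p)$. Above $a(p)$ it is at most $(p+b+h)u-h\le-h/2$. Finally, $Q_j(p,a(p))=pa(p)-buY(1+\theta_j(p))$, which is the stated expression for $G_j$. ∎

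**Proof of Lemma 3.** Let $P_j$ be the law of the history under instance $j$. In a nonrevealing period, the observation has the same conditional law in all instances. In a revealing period, data processing bounds its Kullback–Leibler divergence by that of the demand, which is at most

$$u\,\frac{(\theta_0-\theta_j)^2}{\theta_j(1-\theta_j)}\le6u\Delta^2\phi_j^2.$$

The chain rule and (6) give $\sum_{j=1}^m\mathrm{KL}(P_0\|P_j)\le12u\Delta^2\,\mathbb E_0N\le m/8$. By Pinsker's and Jensen's inequalities, the total variation distance between $P_0$ and $P_j$ averages at most $1/4$.

Let $T_j$ count the periods with price in block $j$. Then

$$\frac1m\sum_{j=1}^m\mathbb E_jT_j\le\frac Tm+\frac T4\le\frac{3T}4.$$

For some $j$, the policy thus spends at least $T/4$ periods outside block $j$ in expectation. Each costs at least $buY\Delta$ by Lemma 2. ∎

### B: Algorithm and Upper Bound for Theorem 2

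This policy knows $M$. Write $\Psi_n$ and $\mathcal R^o_n$ for $\Psi$ and $\mathcal R^o$ with $T$ replaced by $n$. Both are nondecreasing in $n$.

**Estimation.** For $n=2^i\le T$, define a routine Estimate$(n)$ on any subset of the menu. Put $u_k=2^{-k}$, $z_0=0$, and $z_k=M(u_k)$ for $k\ge1$. For $k=0,\dots,i$, run Survey$(z_k,z_{k+1},u_k,\delta_k)$, skipping empty layers, with

$$\delta_k=\Psi_n(u_k)/n=\min\{(Ku_k/n)^{1/2},\ (u_k^2/n)^{1/3}\}\in[1/n,\,u_k].$$

Demand is observed, so this works at any stock level. Lemma 1 applies by (2). Considering the two possible values of $\delta_k$ gives

$$\min\{K,u_k/\delta_k\}\le n^{1/3},\qquad\min\{K,u_k/\delta_k\}\,u_k/\delta_k^2\le n.$$

The routine thus uses at most $C\ell^2n^{1/3}$ probes and $C\ell^3n$ periods. The error on a layer is at most $7\delta_kz_{k+1}\le14\mathcal R^o_n/n$. The omitted tail is at most $M(1/n)/n\le\mathcal R_n^o/n$. Therefore

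$$|\hat Q-Q|\le\gamma_n:=C\ell\,\mathcal R_n^o/n$$

at all prices in the subset and all stock levels.

**Inventory.** Begin with $\lceil\ell/\kappa^2\rceil$ periods at price $\underline p$ and zero stock. Let $\bar y$ be the empirical $(1-\kappa/2)$-quantile of demand. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-2e^{-\ell/8}$,

$$\mathbb P(D(\underline p)>\bar y)\le\kappa,\qquad\mathbb P(D(\underline p)\ge\bar y)\ge\kappa/4 .$$

On this event, every price has an optimal stock in $[0,\bar y]$, and $\bar y\le4M(1)/\kappa$. We cap $\bar y$ at this last value in all cases.

After each probe, charge $\underline p$ without ordering until the stock is zero. From any level up to $\bar y$, this takes at most $4/\kappa$ periods in expectation and costs at most $CM(1)$.

**Elimination.** Initially all prices are active, with target stock zero. For $n=1,2,4,\dots$ up to $T$, do the following.

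1. Run Estimate$(n)$ on the active prices, ordering up to each price's target during its probes.
2. Reset each target to a maximizer of $\hat Q(p,\cdot)$ on $[0,\bar y]$, and call the maximum $\hat G(p)$.
3. Delete the prices with $\hat G(p)<\max\hat G-2\gamma_n$.

After the last phase, use any surviving price with its target.

While all estimates are accurate, an optimal price survives, and each surviving price and target have one-period regret at most $4\gamma_n$. Phase $n\ge2$ therefore costs at most

$$C\ell^3n\,\gamma_{n/2}+C\ell^2n^{1/3}M(1)\le C\ell^4\mathcal R^o.$$

The initial sample and phase 1 cost at most $C\ell^3M(1)$. The periods after the last phase cost at most $C\ell\mathcal R^o$. Some estimate fails with probability at most $C\ell^2(KT)^{-9}$, and the regret never exceeds $CTM(1)$. Summing over at most $\ell$ phases proves the upper bound. ∎

### C: Proof of Theorem 3

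Take $M(u)=u^{-1/q}$. Both $M\Phi$ and $M\Psi$ are piecewise powers of $u$. Evaluating them at their breakpoints and at $u=1$ gives

$$\mathcal R^c=\max\{T^{\frac{q+1}{2q}},\ K^{1-\frac2q}T^{\frac{q+1}{2q}},\ K^{\frac13}T^{\frac23}\}\qquad(K\le T^{1/4}),$$

$$\mathcal R^o=\max\{T^{\frac1q},\ K^{2-\frac3q}T^{\frac1q},\ (KT)^{\frac12}\}\qquad(K\le T^{1/3}).$$

For larger $K$, each keeps its value at the stated threshold. Write $\mathcal R$ for whichever one is relevant. In the lower bounds below, $K$ serves only as a parameter in (7).

**Lipschitz profit.** Take $K=T$, so that $\mathcal R$ has the exponent in Table 1. Restricting to a uniform grid of $K$ prices loses at most $C$ in total, and Theorems 1 and 2 give the upper bounds. For the lower bounds, use the interval version of §4.2. There $|G_j'|\le CuY\Delta m\le Cc_1$, which is at most 1 for small $c_1$.

**Smooth profit.** A uniform grid of $K$ prices containing both endpoints loses at most $CT/K^2$. Choose $K\ge2$ so that $T/K^2$ and $\mathcal R$ agree up to constants. Solving against each of the three terms above gives the three exponents in Table 1, and the common value has the largest of them. This proves the upper bounds.

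Use the same $K$ in §4.2. The first derivatives are bounded as before, and

$$|G_j''|\le CuY\Delta m^2\le Cc_1\mathcal RK^2/T\le Cc_1.$$

Small $c_1$ makes the instances admissible, which proves the lower bounds.

**Concave profit.** The claimed rates are those of $\mathcal R$ for constant $K$. For the lower bounds, take $K=m=2$, $\phi_1(s)=1-2s$ and $\phi_2(s)=2s-1$. These satisfy (6) and make each $G_j$ affine, with slope at most 1 in absolute value for small $c_1$.

For the censored upper bound, maintain an interval, initially $\mathcal P$. In each round, run Steps 0–3 of SL on its two trisection points. Proposition 1 estimates $G$ at both to within $C\varepsilon$. Delete the outer third next to the point with the lower estimate. By concavity, this reduces the maximum of $G$ over the interval by at most $C\varepsilon$. After $C\log T$ rounds the interval has length at most $1/T$. Then run SL in full on its trisection points. The total regret is $\tilde O(\mathcal R^c)$ with $K=2$.

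For the observed upper bound, use the three-point search of Agarwal et al. (2013). In each epoch, run the phases of Appendix B on the three quartile points of the current interval. Start from zero targets, clear stock at price $p^l$, and do not eliminate prices. End the epoch when an outer point has $\hat G<\max\hat G-2\gamma_n$, and delete the quarter beyond that point. Concavity ensures that a maximizer remains.

If a phase ends with no deletion, the two outer values of $G$ are within $4\gamma_n$ of the best of the three. By concavity, so is the middle value, and $Q^*$ exceeds the best of the three by at most $4\gamma_n$. The next phase therefore uses decisions with regret at most $10\gamma_n$. As in Appendix B, each epoch costs $\tilde O(\mathcal R^o)$ with $K=3$.

Stop deleting once the interval has length at most $1/T$, so there are at most $C\log T$ epochs. If an epoch completes its last phase, commit to any of its three prices with its target. The total regret is $\tilde O(\mathcal R^o)$. ∎

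### D: Proof of Theorem 4

Constants here may depend on the instance and on $\eta$. Let $p^*$ be an interior maximizer of $G$. The optimal stock $y(p)$ is continuous and lies strictly inside the support of $D(p)$. Choose $x_0,x_1$ with

$$y(p^*)<x_0<x_1<\lambda(p^*)+\bar\epsilon.$$

For some $w_0>0$ and all $|p-p^*|\le w_0$, the interval $[x_0,x_1]$ lies inside the support and $y(p)<x_0$. By continuity and concavity in $y$, we may also assume for these prices that

$$Q(p,y)\le Q^*-c\qquad\text{for all }y\ge x_0.\tag{8}$$

Let $\psi\ge0$ be smooth, supported in $[x_0,x_1]$, with integral 1. Let $\chi$ be smooth, odd and supported in $[-1,1]$, with $\chi\ge0$ on $[0,1]$ and $\chi(r)=r$ near zero. For $w\le w_0$, define

$$S_p^\pm(x)=S_p(x)\mp\eta'w^2\chi\Big(\frac{p-p^*}w\Big)\psi(x).$$

Where the perturbation is nonzero, both partial derivatives of $S_p(x)$ are at most $-c$, while those of the perturbation are $O(w)$. For small $w$, the $S_p^\pm$ are therefore survival functions with the same supports, and they satisfy Assumption 1(i).

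For $y\le x_0$, (1) shows that $Q^\pm(p,y)-Q(p,y)$ does not depend on $y$. Concavity then shows that $y(p)$ remains optimal, so

$$G^\pm(p)=G(p)\pm b\eta'w^2\chi\big((p-p^*)/w\big).$$

A small fixed $\eta'$ gives both $C^2$ bounds. Evaluating at $p^*\pm r_0w$, for a small fixed $r_0$, shows that $\max G^\pm\ge Q^*+cw^2$. On the other hand, $G^+\le Q^*$ for $p\le p^*$, and $G^-\le Q^*$ for $p\ge p^*$.

The sales distribution changes only when $|p_t-p^*|\le w$ and $y_t>x_0$. By (8), the original instance has at most $CB$ such periods in expectation. In each, the Kullback–Leibler divergence is at most the chi-square divergence between the demand densities, which is at most $Cw^4$.

Take $w=c'B^{-1/4}$ with $c'$ small. By Pinsker's inequality, both perturbed laws of the history are within $1/4$ of the original in total variation. On the original instance, the policy spends at least $T/2$ periods in expectation on one side of $p^*$, say $p\le p^*$. On instance $+$ it spends at least $T/4$ periods there. Its regret is at least $cTw^2\ge cT/\sqrt B$. ∎

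### E: Analysis of Positive Lead Times

The state consists of the stock on hand and the outstanding orders. Their sum is the *position*. When the demand laws are known this is a Markov decision problem, so showing the controller the lost sales does not change the optimal value. We may therefore let one system copy another under the same demands. A system that lacks $r$ units and copies all later decisions sells at most $r$ fewer units and holds no more stock. It thus loses at most $(p^h+b)r$.

**Lemma 4.** *Suppose all mean demands are at most $\mu$. Monotonicity in price is not required.*

*(i) Some optimal Markov policy never places an order that takes the position above $C\mu$.*

*(ii) Suppose also that $\mathbb E\min\{D(p),\mu\}\ge\rho\mu/4$ for all $p$. On states with position at most $C\mu$, the optimal value is Lipschitz in the stock on hand, with a constant independent of $\mu$ and the horizon.*

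*Proof.* (i) Set orders that would arrive after the horizon to zero. Suppose another positive order brings the position to $H$. Reduce it by some $r\in(0,H/2]$ and copy all later decisions.

Let $\tau=\lceil4/\kappa\rceil$. A stockout in the first $\tau$ periods from this order's arrival requires cumulative demand of at least $H/2$ in $L+\tau$ periods. This has probability at most $\beta=2(L+\tau)\mu/H$. Until a stockout, the reduction saves $hr$ per period.

If at least $\tau$ periods remain at arrival, the expected gain is at least $r[h\tau(1-\beta)-(p^h+b)]$. Otherwise it is at least $r[h(1-\beta)-(p^h+b)\beta]$. Both are positive when $\beta<\kappa/2$. An optimal order therefore has $H\le4(L+\tau)\mu/\kappa$.

(ii) Let system A have $r$ more units on hand than system B, with the same outstanding orders. By copying A, system B loses at most $(p^h+b)r$.

Conversely, let A copy B but cancel the first $r$ units that B orders. Let $d$ be the stock of A minus that of B. It starts at $r$ and drops whenever a cancelled amount would have arrived. Each demand moves $d$ toward zero by the absolute difference in sales. These absolute differences therefore total at most $2r$.

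Once $d\le0$, it stays so. While $d>0$, system A has neither stocked out nor received a newly ordered unit, so cumulative demand is below $C\mu$. Optional stopping, applied to the sums of $\min\{D_t,\mu\}$, bounds the expected duration of this phase by $4(C+1)/\rho$. The extra holding cost is at most $hr$ per period. Hence A loses at most a constant times $r$. ∎

**Proof of Theorem 5.** *Lower bound.* The instances of §4.2 have $D(p)\ge a(p)\ge\rho M(1)$, so they are admissible. A clairvoyant firm can charge an optimal price $p^*$ and order $a(p^*)$ in every period, earning $Q^*$ per period after the first $L$. Any policy with a lead time can be reproduced without one. The proof of Theorem 1(b) thus gives regret at least $c\mathcal R^c-CM(1)$.

*Upper bound.* Modify SL as follows.

- To work at level $z$, order $z$ units whenever the stock on hand is below $z$ and nothing is on order. Use only the periods that begin with at least $z$ units. The position stays below $2z$, and at least one of every $2L+1$ periods is used.
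- In Step 3, wait until the position is at most $2z_0$. If $\bar k\ge1$, this needs at most $L$ periods and then four demands of size at least $z_{\bar k-1}$.
- In Step 4, replace each $\hat S_p$ by its decreasing rearrangement, which is a survival function. Follow the policy of Lemma 4(i) for these estimated laws.

Whether a period is used is decided before its demand is drawn, so Proposition 1 holds with larger constants. Rearrangement does not increase the $L^1$ distance to the nonincreasing function $S_p$. On $\mathcal E$, each estimated law is therefore within $\varepsilon$ of the true law in Wasserstein-1 distance.

If $\varepsilon>\rho M(1)/2$, Lemma 4(i) keeps the position in Step 4 below $C\varepsilon$. No policy earns more than $p^hM(1)$ per period, so (3) bounds the loss in Step 4 by $C\varepsilon T$.

Otherwise, Lemma 4 applies to both the true and the estimated laws, with $\mu=2M(1)$. Let $V_n$ and $\hat V_n$ be their optimal values with $n$ periods left. At every state reached by either optimal policy, the current profit plus $\hat V_{n-1}$ at the next state is $C$-Lipschitz in demand. Exchanging the estimated and true laws changes its expectation by at most $C\varepsilon$.

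Sum the Bellman relations for $\hat V$ along each of the two policies, run under the true laws. This shows that $V_n(0)\le\hat V_n(0)+C\varepsilon n$, where $0$ is the empty state. It also shows that Step 4 earns at least $\hat V_n(0)-C\varepsilon n-2hz_0n$, the last term paying for the residual stock.

Finally, if Steps 1–3 take $t_0\le T$ periods, Lemma 4(i) and the copying bound give

$$V_T(0)\le p^hM(1)\,t_0+V_{T-t_0}(0)+CM(1).$$

If they do not finish by period $T$, use $V_T(0)\le p^hM(1)T$ instead. Together with (3) and Proposition 1(i)–(ii), this bounds the expected regret on $\mathcal E$ by $C\ell^3\mathcal R^c$. The position never exceeds $CT^2$, so $\mathcal E^c$ contributes at most $C\ell\mathcal R^c$, as in Theorem 1(a). ∎
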